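# A Short Convergence Proof for Masked Training with Partial Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial SGD evaluates a stochastic gradient at perturbed parameters and updates only the coordinates selected by a mask. Mohtashami, Jaggi and Stich (2022) bounded its iteration complexity on smooth non-convex objectives. We give a simpler proof of their theorem, in three displayed lines. If a run misses the target accuracy, then its additive noise, averaged over the run, is bounded by a multiple of its progress. The calculation for a single step of gradient descent then applies to the whole run. No one-step lemma is needed, and there are no error terms to balance. The argument also gives the exact range of base stepsizes for which the guarantee holds. The original statement and its proof differ in a factor of two and in some implicit conditions. We prove the result under the conventions of that proof, and show by examples that the literal statement is false.

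## 1 Introduction

Many methods for training neural networks depart from stochastic gradient descent (SGD) by changing where the gradient is evaluated, or by discarding some of its coordinates. Extragradient does the former, sparsified updates do the latter, and Dropout does both. Mohtashami et al. (2022) collect such methods in a template called partial SGD. Their main theorem says that a scaled, masked gradient has mean squared norm below $\varepsilon$ after

$$\mathcal O\left(\frac{\sigma^2}{\varepsilon^2}+\frac{M+1}{\varepsilon}\right)\cdot LF_0$$

iterations. Here $L$ is the smoothness constant, $F_0$ is the initial suboptimality, and $M$ and $\sigma^2$ measure the multiplicative and additive noise. A second part of the theorem transfers this bound to the full gradient.

The original proof has three stages. A seven-line calculation gives a one-step lemma, under a first restriction on the stepsize. Summing this lemma gives a bound made of an optimization error and a noise floor. Each of the two terms is then made smaller than $\varepsilon/2$, which requires a second restriction on the stepsize and a horizon adapted to both restrictions.

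We reverse the order: we assume that the target is missed, and bound the length of the run. If the average $V$ that the theorem controls is at least $\varepsilon$, then

$$(M+1)V+\sigma^2\le K_\varepsilon V,\qquad K_\varepsilon:=M+1+\frac{\sigma^2}{\varepsilon}.$$

The additive noise is thus absorbed before smoothness is used, and the complexity appears as the single term $K_\varepsilon LF_0/\varepsilon$.

**Contributions.**

- We prove both parts of the theorem directly from its assumptions, with the original dependence on every parameter and with explicit constants.
- The same proof covers every base stepsize below $2/(LK_\varepsilon)$. We show that this threshold is exact for all values of the parameters.
- We identify the conditions that the original proof uses implicitly, and show that none can be omitted.

## 2 Related Work

The closest earlier argument is Appendix A of Mohtashami et al. (2022), and we know of no simpler published proof of their theorem. It adapts the analysis of biased SGD by Ajalloeian and Stich (2020), which has the same three stages. Demidovich et al. (2023) treat more general biased estimators, again through a bound with an optimization error and a noise floor. These two frameworks measure progress by the full gradient, whereas the first part of the partial SGD theorem allows masks that retain an arbitrarily small share of it. Shulgin and Richtárik (2023) discuss the theorem while developing a separate analysis of subnetwork training.

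The constant $K_\varepsilon$ is the *critical batch size* of Stich et al. (2021). When comparing it with gradient diversity, they observe that an unbiased stochastic gradient satisfies $\mathbb E\|g(x)\|^2\le K_\varepsilon\|\nabla f(x)\|^2$ at points where $\|\nabla f(x)\|^2\ge\varepsilon$. We borrow this observation and apply it to the average over time and randomness. The pointwise form would not suffice, since a run that misses the target on average may still visit many points with small gradient.

The remaining ingredients are classical. Bounding the second moment of a direction through its inner product with the gradient goes back to the pseudogradient method of Polyak and Tsypkin (1973). Beznosikov et al. (2023) use the purely multiplicative form of this condition for compressed gradient descent, with a stepsize range analogous to ours. Averaging over a run amounts to evaluating a random iterate, as in Ghadimi and Lan (2013). Our contribution is a shorter route through these ingredients, and we claim no new rate.

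## 3 Convergence Analysis

Let $f\colon\mathbb R^d\to\mathbb R$ have a finite infimum $f^\star$. Fix a starting point $x_0$ and put $F_0:=f(x_0)-f^\star$.

### 3.1 Partial SGD

Let $\mathcal P\subseteq\{0,1\}^d$ be the set of permitted masks, and write $\odot$ for the coordinatewise product.

> **Algorithm 1** (Mohtashami et al., 2022). For $t=0,\dots,T-1$:
>
> 1. Select $p_t\in\mathcal P$ and a perturbed point $\tilde x_t=x_t+\delta x_t$.
> 2. Draw $g_t=\nabla f(\tilde x_t)+\xi_t$.
> 3. Set $x_{t+1}=x_t-\gamma_t\,p_t\odot g_t$.

The choices in the first line may be random and may depend on the entire past. We write $\mathbb E_t$ for the expectation conditioned on everything determined before $g_t$ is drawn.

### 3.2 Assumptions & Definitions

The two assumptions are those of the original theorem.

**Assumption 1** (smoothness). *The function $f$ is differentiable, and $\nabla f$ is $L$-Lipschitz for some $L>0$.*

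**Assumption 2** (noise). *There are $M,\sigma^2\ge0$ such that the noise $\xi$ drawn at any point $x$ satisfies, conditionally on the past,*

$$\mathbb E\,\xi=0,\qquad \mathbb E\|p\odot\xi\|^2\le M\|p\odot\nabla f(x)\|^2+\sigma^2\quad\text{for all }p\in\mathcal P.$$

We abbreviate

$$h_t:=p_t\odot\nabla f(\tilde x_t),\qquad b_t:=\langle p_t\odot\nabla f(x_t),h_t\rangle=\langle\nabla f(x_t),h_t\rangle,$$

where the last equality holds because $p_t$ is binary. In this notation, the stepsize scaling and the alignment parameter of Mohtashami et al. are

$$\alpha_t:=\min\left\{1,\frac{b_t}{\|h_t\|^2}\right\},\qquad q_t:=\|\nabla f(x_t)\|\max\left\{\frac1{\|h_t\|},\frac{\|h_t\|}{b_t}\right\}.$$

We have cancelled the factor $\|p_t\odot\nabla f(x_t)\|$ in their formula for $q_t$. When $h_t=0$ we set $\alpha_t=1$.

### 3.3 Main Result

Conditions on $\alpha_t$, $b_t$ and $q_t$ are meant to hold almost surely for all $t<T$.

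**Theorem 1.** *Under Assumptions 1 and 2, fix $\varepsilon>0$ and $\theta\in(0,2)$, and run Algorithm 1 with stepsizes $\gamma_t=\alpha_t\gamma$.*

*(i) If $\alpha_t\ge-1$ and $\gamma=\theta/(LK_\varepsilon)$, then $\frac1T\sum_{t<T}\mathbb E\,\alpha_t^2\|p_t\odot\nabla f(\tilde x_t)\|^2<\varepsilon$ whenever*

$$T>\frac{2}{\theta(2-\theta)}\left(\frac{\sigma^2}{\varepsilon^2}+\frac{M+1}{\varepsilon}\right)LF_0 .$$

*(ii) If $b_t>0$, $q_t\le q$ for a constant $q$, and $\gamma=\theta/(LK_{\varepsilon/q^2})$, then $\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2<\varepsilon$ whenever*

$$T>\frac{2}{\theta(2-\theta)}\left(\frac{q^4\sigma^2}{\varepsilon^2}+\frac{q^2(M+1)}{\varepsilon}\right)LF_0 .$$

The proof is in Appendix A. The prefactor is smallest at $\theta=1$, where it equals $2$. The rest of this section compares Theorem 1 with the original statement and is not used in the proof.

**Recovering the original theorem.** The proof of Mohtashami et al. uses the base stepsize

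$$\gamma=\min\left\{\frac1{L(M+1)},\frac{\varepsilon}{2L\sigma^2}\right\}=\frac1{Lm},\qquad m:=\max\left\{M+1,\frac{2\sigma^2}{\varepsilon}\right\},\tag{1}$$

with $\varepsilon/q^2$ in place of $\varepsilon$ for the second part. Since $m/2\le K_\varepsilon\le3m/2$, this choice has $\theta\in[\frac12,\frac32]$. Theorem 1 therefore gives both of their bounds, with prefactor at most $8/3$.

**The printed stepsize.** Their theorem, unlike their proof, omits the factor $2$ in (1). That stepsize has $\theta=1+\rho$, where $\rho\in[0,1]$ is the smaller of $M+1$ and $\sigma^2/\varepsilon$ divided by the larger. Theorem 1 covers it in two ways. It always reaches accuracy $2\varepsilon$ at the stated rate, because it equals (1) for that target. It also reaches accuracy $\varepsilon$, with prefactor $2/(1-\rho^2)$, unless $\rho=1$. In the remaining case $\theta=2$, and the guarantee is false:

**Proposition 2.** *For all $L,\varepsilon>0$ and $M,\sigma^2\ge0$ there is an instance of Assumptions 1 and 2, without masking or perturbation, on which every $\gamma\ge2/(LK_\varepsilon)$ gives $\mathbb E\,\alpha_t^2\|h_t\|^2\ge\varepsilon$ for all $t$.*

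**The implicit conditions.** Theorem 1 spells out three conditions that the original proof also uses. That proof bounds $\alpha_t^2$ by $1$, which means $\alpha_t\ge-1$. It uses $q_t=\|\nabla f(x_t)\|/(\alpha_t\|h_t\|)$, which requires $b_t>0$. Both conditions hold whenever the original formula for $\gamma_t$ gives a positive stepsize. Finally, it deduces the second part from the first at accuracy $\varepsilon/q^2$, which retunes the stepsize.

**Proposition 3.** *Part (i) is false without a lower bound on $\alpha_t$. Part (ii) is false without the condition $b_t>0$, and it is also false if the stepsize is tuned to $\varepsilon$ instead of $\varepsilon/q^2$. These failures occur both for (1) and for the printed stepsize.*

Both propositions are proved in Appendix B.

## 4 Future Work

Like the original theorem, Theorem 1 uses a scaling $\alpha_t$ that depends on exact gradients. Estimating $\alpha_t$ from the sample $g_t$ would correlate the stepsize with the noise, and our argument does not cover that case. It would be useful to know when an equally short analysis is possible there.

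## 5 Conclusion

On a run that misses its target, additive noise acts on average as multiplicative noise. This reduces the convergence theorem for partial SGD to one gradient descent calculation, and replaces two stepsize restrictions by a single exact one.

## Appendix A: Proof of Theorem 1

Put $u_t:=\alpha_t\,p_t\odot g_t$, so that $x_{t+1}=x_t-\gamma u_t$ and $\mathbb E_tu_t=\alpha_th_t$. Write $\overline{\mathbb E}Z_t:=\frac1T\sum_{t<T}\mathbb EZ_t$ for the average over the run.

**Remark.** Assumption 1 gives the standard inequality $f(x)-f(x-\gamma u)\ge\gamma\langle\nabla f(x),u\rangle-\frac{L\gamma^2}{2}\|u\|^2$. To see this, integrate $\langle\nabla f(x-su),u\rangle\ge\langle\nabla f(x),u\rangle-sL\|u\|^2$ over $s\in[0,\gamma]$.

*Proof of Theorem 1.* (i) Suppose that $V:=\overline{\mathbb E}\,\alpha_t^2\|h_t\|^2\ge\varepsilon$. By the definition of $\alpha_t$, either $b_t=\alpha_t\|h_t\|^2$, or $\alpha_t=1$ and $b_t>\|h_t\|^2$. Hence

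$$\overline{\mathbb E}\langle\nabla f(x_t),u_t\rangle=\overline{\mathbb E}\,\alpha_tb_t\ge V.$$

Assumption 2, together with $\alpha_t^2\le1$ and $V\ge\varepsilon$, gives

$$\overline{\mathbb E}\|u_t\|^2=V+\overline{\mathbb E}\,\alpha_t^2\|p_t\odot\xi_t\|^2\le(M+1)V+\sigma^2\le K_\varepsilon V.$$

The total decrease of $f$ over the run is at most $F_0$, so the remark yields

$$\frac{F_0}{T}\ge\overline{\mathbb E}\big[f(x_t)-f(x_{t+1})\big]\ge\Big(\gamma-\frac{L\gamma^2K_\varepsilon}{2}\Big)V\ge\frac{\theta(2-\theta)}{2LK_\varepsilon}\,\varepsilon .$$

This contradicts the assumed lower bound on $T$.

(ii) Since $b_t>0$, we have $\alpha_t>0$, and $\alpha_t\|h_t\|=\min\{\|h_t\|,b_t/\|h_t\|\}$ is the reciprocal of the maximum in the definition of $q_t$. Thus $\|\nabla f(x_t)\|\le q\,\alpha_t\|h_t\|$. As in the original proof, apply (i) with $\varepsilon/q^2$ in place of $\varepsilon$. ∎

All expectations above are finite. Indeed, $|\alpha_t|\|h_t\|\le\|\nabla f(x_t)\|$ by Cauchy–Schwarz, so $\mathbb E_t\|u_t\|^2\le(M+1)\|\nabla f(x_t)\|^2+\sigma^2$. Since $\nabla f$ grows at most linearly, $x_t$ and $u_t$ are square integrable by induction. Since $f$ grows at most quadratically, $f(x_t)$ is integrable.

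## Appendix B: Proofs of Propositions 2 and 3

Throughout, $s_0,s_1,\dots$ are independent uniform signs.

*Proof of Proposition 2.* On $\mathbb R$, take $f(x)=Lx^2/2$, $x_0=\sqrt\varepsilon/L$, $p_t=1$ and $\tilde x_t=x_t$. Then $\alpha_t=1$ and $h_t=Lx_t$. Let $\xi_t=s_t\sqrt{Mh_t^2+\sigma^2}$, and put $\eta:=L\gamma\ge2/K_\varepsilon$. We have $h_0^2=\varepsilon$ and $h_{t+1}=(1-\eta)h_t-\eta\xi_t$. If $\mathbb Eh_t^2\ge\varepsilon$, then

$$\mathbb Eh_{t+1}^2=\big((1-\eta)^2+\eta^2M\big)\mathbb Eh_t^2+\eta^2\sigma^2\ge\varepsilon\,(1-2\eta+\eta^2K_\varepsilon)\ge\varepsilon .$$

The claim follows by induction. ∎

*Proof of Proposition 3.* All three examples have $f(x)=\|x\|^2/2$, $L=1$, $M=0$ and $2\sigma^2\le\varepsilon$. Both (1) and the printed stepsize then give $\gamma=1$.

*No lower bound on $\alpha_t$.* On $\mathbb R$, take $\sigma^2=1$, $\varepsilon=2$, $x_0=2$, $p_t=1$, $\tilde x_t=-x_t/2$ and $\xi_t=s_t$. Then $\alpha_t=-2$ and $x_{t+1}=2s_t$. Hence $\alpha_t^2h_t^2=x_t^2=4>\varepsilon$ for all $t$.

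*Negative $b_t$.* On $\mathbb R^2$, take no noise, no masking, $\varepsilon=1/2$ and $\|x_0\|=1$. Let $\tilde x_t$ be $x_t$ rotated through a fixed angle $\phi\in(\pi/2,\pi)$. Then $\alpha_t=\cos\phi\in(-1,0)$ and $q_t=\max\{1,1/\cos\phi\}=1$. The update $x_{t+1}=x_t-(\cos\phi)\tilde x_t$ gives $\|\nabla f(x_t)\|^2=(\sin\phi)^{2t}$. For any fixed $T$, the average of these values tends to $1>\varepsilon$ as $\phi\downarrow\pi/2$. Every parameter in the iteration bound stays fixed in this limit.

*No retuning.* On $\mathbb R^2$, take $\sigma^2=1$, $\varepsilon=2$, $x_0=(1,2)$, $p_t=(1,0)$, $\tilde x_t=x_t$ and $\xi_t=(s_t,0)$. Then $\alpha_t=b_t=1$, $x_{t+1}=(-s_t,2)$ and $q_t=\sqrt5$. Yet $\|\nabla f(x_t)\|^2=5>\varepsilon$ for all $t$. ∎
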